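\documentclass[twocolumn,letterpaper,10pt,conference]{ieeeconf}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{\LARGE \bf Invariant sets of polytopically nonexpansive black-box systems from a number of samples polylogarithmic in the horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}
\maketitle

\begin{abstract}
We ask whether the transient of a black-box system has to be simulated in order to compute its maximal invariant set. It does not when the system is nonexpansive in a polytopic norm and can be evaluated exactly at chosen states. The norm may be unknown, apart from bounds on its number of facets and its distortion. We first prove that after $t$ steps every trajectory is periodic up to an error $O(1/t)$, where the constant and the bound on the period depend only on the number of facets. We use this rate to approximate $T$ steps of a trajectory with $O(\log^4T)$ evaluations. If the system settles in an unknown time $T$, the same order of evaluations gives deterministic inner and outer approximations of the maximal invariant set, tight up to a fixed margin in the constraints. If the norm is known, it also gives an exactly invariant set. The constants are exponential in a polynomial of the number of facets. Examples in dimension three show that every method needs $\Omega(\log T)$ evaluations, that simulating from initial states drawn in advance needs $\Omega(\sqrt T)$, and that a Lipschitz constant larger than one raises the cost to $e^{\Omega(T)}$.
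\end{abstract}

\section{Introduction}
The maximal invariant set of a constrained system consists of the states from which the constraints hold forever. When a model is available, it is obtained by propagating the constraints until they stop changing \cite{GT91,Bla99}.

Wang and Jungers \cite{WJ19} carried this recursion over to black-box systems. They simulate trajectories from random initial states, estimate the \emph{invariance horizon} at which the recursion stops, and then build explicit inner and outer approximations. Their assumptions are very weak, and the number of trajectories they need does not depend on the horizon. However, the number of simulation steps grows with the horizon, the decision to stop simulating is heuristic, and the resulting set is invariant only outside a subset of small measure.

Later work obtains deterministic guarantees from a Lipschitz bound \cite{Kor20,SKDB25}, but slow dynamics remain expensive. For example, the sample bound in \cite{SKDB25} for a $\lambda$-contractive set in $\R^n$ is of order $(1-\lambda)^{-n}$. Lower bounds exponential in the horizon are known for sampling-based reachability of general Lipschitz systems \cite{LTSM26}. For contractions in $\ell_p$ norms, the \emph{equilibrium} can be located with a number of evaluations logarithmic in the time constant \cite{CLY24,HLSW25}. Safety, however, is decided by the transient.

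In this paper we show that the whole transient can be computed from polylogarithmically many evaluations if the system is nonexpansive in a polytopic norm. Weighted $\ell_1$ and $\ell_\infty$ norms are of this kind. The class contains the monotone systems that conserve mass or commute with adding a constant \cite{CT80}, such as compartmental models and dynamic programming recursions. We require neither smoothness nor a contraction rate. There are three contributions.

The first is a rate. Bounded trajectories of these systems are known to converge to periodic orbits of bounded period \cite{Nus90,Sin90,BW92,LN12}. Theorem~\ref{thm:rate} shows that the defect of periodicity at time $t$ is $O(1/t)$, uniformly over the class. We know of no earlier uniform rate of this kind. The closest result is the $O(1/\sqrt t)$ bound for averaged maps in arbitrary normed spaces \cite{BB96}, which is sharp in infinite dimension \cite{BC18}.

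The second is an algorithm. By the rate, the motion during $[t,2t]$ has bounded length once the period is factored out, so a few long implicit steps can follow it. This yields $T$ steps of a trajectory from $O(\log^4T)$ evaluations, even if the norm is unknown (Theorem~\ref{thm:ff}). For systems that settle, it yields inner and outer approximations of the maximal invariant set with a rigorous stopping rule, and an exactly invariant set if the norm is known (Theorem~\ref{thm:set}). Here the accuracy and the bounds on the norm are fixed. We count evaluations rather than arithmetic operations, and the constants are far too large for direct use.

The third is a set of lower bounds (Theorem~\ref{thm:lower}). A logarithmic cost is unavoidable. Methods that only simulate from initial states drawn in advance, as in \cite{WJ19}, need a power of $T$. Nonexpansiveness cannot be relaxed to a fixed Lipschitz constant $L>1$.

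Section~\ref{sec:pre} describes the setting. Section~\ref{sec:main} proves the rate and treats single trajectories. Section~\ref{sec:set} constructs the sets, and Section~\ref{sec:ex} gives the examples behind the lower bounds.

We write $|\cdot|$ for the Euclidean norm, $\mathcal B$ for its closed unit ball, $\diam$ for Euclidean diameter, and $f^t$ for the $t$-th iterate of $f$. Also, $a^+=\max\{a,0\}$. A subset of a Euclidean unit ball has a $\delta$-net of at most $(3/\delta)^n$ of its own points when $\delta\le1$.

\section{Preliminaries}\label{sec:pre}
Let $\Omega\subset\R^n$ be a known compact convex set, scaled so that $\diam\Omega\le1$. We study
\begin{align}
x(t+1)=f(x(t)),\qquad f:\Omega\to\Omega .
\end{align}
The map is accessible only through \emph{calls}, each of which returns $f(z)$ for a chosen $z\in\Omega$.

\begin{assumption}\label{ass}
There are linear forms $\ell_1,\dots,\ell_N$ such that $\|x\|:=\max_i\ell_i(x)$ is a norm on $\R^n$, $\|x\|\le|x|\le\Lambda\|x\|$, and
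\begin{align}
\|f(x)-f(y)\|\le\|x-y\|,\qquad x,y\in\Omega .
\end{align}
The numbers $N$ and $\Lambda$ are known. The forms $\ell_i$ are unknown unless stated otherwise.
\end{assumption}

For the maximum norm, $N=2n$ and $\Lambda=\sqrt n$. In general $N\ge2n$.

For $Y\subseteq\Omega$, the maximal invariant set in $Y$ is
\begin{align*}
O_\infty(Y)=\{x\in\Omega: f^t(x)\in Y\ \ \forall t\ge0\}.
\end{align*}
Let $X\subseteq\Omega$ be a closed constraint set. For a margin $\rho\in(0,1)$, its tightening and its relaxation are
\begin{align*}
X_\rho&=\{x\in\Omega:\Omega\cap(x+\rho\mathcal B)\subseteq X\},\\
X^\rho&=\Omega\cap(X+\rho\mathcal B).
\end{align*}

\begin{definition}
The settling time $T_\rho$ is the least integer $T\ge2$ such that $\diam f^T(\Omega)\le\rho/10$.
\end{definition}

If all trajectories converge to one equilibrium, then $T_\rho$ is finite because the iterates are equicontinuous. If this equilibrium lies in $X_\rho$, no constraint is violated after time $T_\rho$, so $T_\rho$ bounds the invariance horizon of \cite{WJ19}. If $f$ contracts $\|\cdot\|$ by a factor $\gamma<1$, then $T_\rho\le\lceil\ln(10\Lambda/\rho)/(1-\gamma)\rceil$.

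To obtain exact invariance, we must control every behavior that the data leave possible. Let $\D$ be the set of states at which $f$ has been called, and put
\begin{align*}
F_\D(y)=\{u\in\Omega:\|u-f(z)\|\le\|y-z\|\ \ \forall z\in\D\}.
\end{align*}

\begin{definition}
A sequence $(y_t)_{t\ge0}$ in $\Omega$ is \emph{compatible} with $\D$ if $y_{t+1}\in F_\D(y_t)$ for all $t$.
\end{definition}

Since $f(y)\in F_\D(y)$, true trajectories are compatible, and every finite compatible sequence can be continued. Further calls can only shrink $F_\D$.

\section{Main results}\label{sec:main}
Assumption~\ref{ass} holds throughout this section. We use the constants
\begin{align*}
&R=8N(N+1),\quad K=4R^N,\quad \kappa=(4N^2K)^2,\\
&P=\kappa^N,\qquad C=3P^3 .
\end{align*}
Both $P$ and $C$ are $2^{O(N^2\log N)}$.

\subsection{A uniform rate of periodicity}
We first show that a trajectory which is nearly straight over every $K$ consecutive steps, at nearly constant speed, travels far. The number $K$ does not depend on the length of the trajectory. A slow rotation shows that this fails in the Euclidean norm.

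\begin{lemma}\label{lem:straight}
Let $y_0,\dots,y_M$, with $M\ge2K$, be consecutive iterates of a $\|\cdot\|$-nonexpansive map. Suppose that $\|y_1-y_0\|=\sigma>0$ and $\|y_M-y_{M-K}\|\ge(K-2)\sigma$. Then $\|y_t-y_0\|\ge M\sigma/4$ for some $t$.
\end{lemma}
\textbf{Proof of Lemma \ref{lem:straight}}: Rescale so that $\sigma=1$. Every step has norm at most one. Hence, for each of the $N$ forms $\ell$,
\begin{align*}
e_\ell(t):=1-\ell(y_{t+1}-y_t)\in[0,2],\qquad 0\le t<M .
\end{align*}
Let $a_j=2R^j/K$ for $j=0,\dots,N$, so that $a_N=1/2$. Call $t$ \emph{bad for $(\ell,j)$} if $e_\ell(t)>Ra_j$ and some $s\in[0,t-K]$ satisfies
\begin{align}\label{eq:bad}
\textstyle\sum_{i=s}^{t-1}e_\ell(i)\le a_j(t-s).
\end{align}

For such $s$ and $t$ we have $e_\ell(t)\le2\le a_j(t-s)$, so the sum of $e_\ell$ over $[s,t]$ is at most $2a_j(t-s)$. Thus $[s,t]$ contains at most $2(t-s)/R$ times that are bad for $(\ell,j)$. Select the interval of the largest bad time, then that of the largest bad time to the left of this interval, and so on. The selected intervals are disjoint and cover all times bad for $(\ell,j)$, so there are at most $2M/R$ such times. Over all pairs $(\ell,j)$ there are at most $M/4$ bad times. Fix $t\in[M/2,M-1]$ that is bad for no pair.

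The $N+1$ intervals $(a_j,Ra_j]$ are disjoint. Choose $j$ so that $(a_j,Ra_j]$ contains none of the $N$ numbers $e_\ell(t)$. We claim that
\begin{align}\label{eq:grow}
\|y_t-y_s\|\ge(1-a_j)(t-s),\qquad 0\le s\le t-K .
\end{align}
For $s=t-K$, nonexpansiveness gives
\begin{align*}
\|y_t-y_{t-K}\|\ge\|y_M-y_{M-K}\|\ge(1-a_0)K .
\end{align*}
Suppose that (\ref{eq:grow}) holds for some $s\ge1$, and choose $\ell$ with $\ell(y_t-y_s)=\|y_t-y_s\|$. Then (\ref{eq:bad}) holds. Since $t$ is not bad, $e_\ell(t)\le Ra_j$, and hence $e_\ell(t)\le a_j$ by the choice of $j$. Therefore
\begin{align*}
\|y_t-y_{s-1}\|&\ge\|y_{t+1}-y_s\|\\
&\ge\ell(y_t-y_s)+\ell(y_{t+1}-y_t)\\
&\ge(1-a_j)(t-s+1).
\end{align*}
This proves (\ref{eq:grow}). Taking $s=0$ gives $\|y_t-y_0\|\ge t/2\ge M/4$. $\Box$

To find a straight piece of trajectory, we use chains of points along which distances add. Such chains are a standard tool for bounding periods \cite{Nus90,BW92,LN12}. We combine them with the sunflower lemma \cite{ER60}: among more than $r!(K-1)^r$ distinct sets of size $r$, there are $K$ whose pairwise intersections all coincide.

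\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass}, for every $x\in\Omega$ and every integer $T\ge1$,
\begin{align}
\min_{1\le p\le P}\|f^{T+p}(x)-f^T(x)\|\le\frac{C}{T}.
\end{align}
\end{theorem}
\textbf{Proof of Theorem \ref{thm:rate}}: Write $x_t=f^t(x)$ and $d_t(k)=\|x_{t+k}-x_t\|\le1$. This quantity is nonincreasing in $t$, and hence subadditive in $k$. Let $\mu=\min_{1\le k\le P}d_T(k)$, and suppose that $\mu>3P^3/T$.

\emph{Step 1: a time after which distances change slowly.} For $0\le t\le T$, let
\begin{align*}
U(t)=\sum_{k=1}^P\Big(\frac1{d_t(k)}-\frac{d_t(k)}{\mu}\Big).
\end{align*}
This is a sum of $2P$ nondecreasing terms, each of which varies by at most $1/\mu$. Let $t_*$ maximize $U(t)-t/P^2$ over $\{0,\dots,T\}$. Comparison with $t=0$ gives $t_*\le2P^3/\mu$, so $T-t_*\ge P^3/\mu$. For $0\le h\le P^3/\mu$, each of the $2P$ terms grows by at most $h/P^2$ between $t_*$ and $t_*+h$. With $d(k):=d_{t_*}(k)$, it follows that
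\begin{align}\label{eq:slow}
d(k)-d_{t_*+h}(k)\le\frac{h}{P^2}\min\{\mu,d(k)^2\}
\end{align}
for these $h$ and all $1\le k\le P$.

\emph{Step 2: an additive chain.} Color each pair $0\le s<t\le P$ by a form $\ell_i$ that attains the norm of $x_{t_*+t}-x_{t_*+s}$. There is a path $s_0<\dots<s_\kappa$ whose $\kappa$ edges have the same color. Otherwise, label each vertex by the lengths of the longest increasing paths of the $N$ colors that end there. Different vertices get different labels, yet there are $P+1$ vertices and only $\kappa^N=P$ possible labels.

Distances add along this path. Put $b_i=s_i-s_{i-1}$. By monotonicity and (\ref{eq:slow}),
\begin{align}\label{eq:chain}
d\Big(\sum_ib_i\Big)\ge\sum_id_{t_*+s_{i-1}}(b_i)\ge\sum_id(b_i)-\mu,
\end{align}
since each of the $\kappa\le P$ terms loses at most $\mu/P$.

\emph{Step 3: equal steps.} Let $r=2N$. The set $\{1,\dots,\kappa\}$ has at least $(\kappa/r)^r$ subsets $A$ of size $r$, and $\sum_{i\in A}b_i\in\{1,\dots,P\}$. Some value of the sum is therefore shared by at least
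\begin{align*}
(\kappa/r)^r/P=(rK)^r>r!(K-1)^r
\end{align*}
subsets. Take a sunflower of $K$ of them and remove its common part. We obtain disjoint nonempty sets $A_1,\dots,A_K$ with the same sum $p$, and $Kp\le P$.

Let $A$ be their union and let $\sigma=d(p)\ge\mu$. Subadditivity gives
\begin{align*}
d\Big(\sum_ib_i\Big)\le d(Kp)+\sum_{i\notin A}d(b_i),\quad \sum_{i\in A}d(b_i)\ge K\sigma .
\end{align*}
Together with (\ref{eq:chain}), this yields
\begin{align}\label{eq:base}
(K-1)\sigma\le d(Kp)\le K\sigma .
\end{align}

\emph{Step 4: contradiction.} Let $y_i=x_{t_*+ip}$ and $M=\lceil5/\sigma\rceil\le6/\sigma$. Since $(K-1)\sigma\le1$, we have $M\ge2K$. The shift $h=(M-K)p$ satisfies $h\le6P/(K\sigma)\le P^3/\mu$. Hence (\ref{eq:slow}) and (\ref{eq:base}) give
\begin{align*}
\|y_M-y_{M-K}\|\ge(K-1)\sigma-\frac{6K\sigma}{P}\ge(K-2)\sigma .
\end{align*}
Lemma~\ref{lem:straight}, applied to $f^p$, produces two points of $\Omega$ at distance at least $5/4$. This is impossible. $\Box$

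The order $1/T$ cannot be improved uniformly, as $f(x)=(1-1/T)x$ on $[0,1]$ shows.

\subsection{Implicit steps}
Fix $p\le P$ and put $g=f^p$. For $h>0$, we say that $z'\in\Omega$ is an \emph{$(h,\xi)$-step} from $z\in\Omega$ if
\begin{align}\label{eq:step}
\Big\|z'-\frac{z+h\,g(z')}{h+1}\Big\|\le\xi .
\end{align}
One such step will stand in for $h$ iterations of $g$. It is an approximate fixed point of a self-map of $\Omega$ that contracts by the factor $h/(h+1)$.

We compute it by the centerpoint method of \cite{CLY24,HLSW25}. In our version, the norm is one of the unknowns that the method narrows down.

\begin{lemma}\label{lem:solve}
Let $G:\Omega\to\Omega$ contract $\|\cdot\|$ by a known factor $\lambda<1$, and let $\xi\in(0,1/2]$. Without knowing the forms $\ell_i$, one can find $x\in\Omega$ with $|G(x)-x|\le\xi$ using
\begin{align*}
O\Big(n^2N\log\frac{\Lambda}{(1-\lambda)\xi}\Big)
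\end{align*}
evaluations of $G$, the last of which is at $x$.
\end{lemma}
\textbf{Proof of Lemma \ref{lem:solve}}: Identify forms with vectors, so that $\ell_i\in\mathcal B$. Let $\alpha=(1-\lambda)\xi/(12\Lambda)$. A \emph{hypothesis} is a tuple $\eta=(\ell_1',\dots,\ell_N',z')$, with each $\ell_i'$ in an $\alpha$-net of $\mathcal B$ and $z'$ in an $\alpha$-net of $\Omega$. There are at most $(3/\alpha)^{n(N+1)}$ hypotheses. Let $J_\eta(x)\in\mathcal B$ be the convex combination of the $\ell_i'$ with weights proportional to
\begin{align*}
\big(\alpha+\ell_i'(x-z')-\max\nolimits_k\ell_k'(x-z')\big)^+ .
\end{align*}
It depends continuously on $x$.

Suppose that $k\ge1$ hypotheses remain. Let $\Gamma(x)$ be the set of $c\in\R^n$ such that, for every $v$, the number $c\cdot v$ is at most the $\lceil k/(n+1)\rceil$-th largest of the numbers $J_\eta(x)\cdot v$. The centerpoint theorem \cite{Rad46} states that this set is nonempty. It is a convex subset of $\mathcal B$, and $\Gamma$ has closed graph. Apply Kakutani's fixed point theorem on $\Omega\times\mathcal B$ to
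\begin{align*}
(x,c)\mapsto\big(\operatorname{argmin}_{y\in\Omega}c\cdot y\big)\times\Gamma(x).
\end{align*}
This gives $x\in\Omega$ and $c\in\Gamma(x)$ with $c\cdot(y-x)\ge0$ for all $y\in\Omega$.

Evaluate $v=G(x)-x$, and stop if $|v|\le\xi$. Otherwise discard every $\eta$ with $J_\eta(x)\cdot v\ge0$. Since $c\cdot v\ge0$, at least $k/(n+1)$ hypotheses are discarded. The bound follows once we show that some hypothesis is never discarded.

Let $z^*$ be the fixed point of $G$. Take $\eta$ with $|\ell_i'-\ell_i|\le\alpha$ for all $i$ and $|z'-z^*|\le\alpha$. Then $\ell_i'(x-z')$ and $\ell_i(x-z^*)$ differ by at most $2\alpha$. Every index $i$ of positive weight thus satisfies $\ell_i(x-z^*)\ge\|x-z^*\|-5\alpha$. Since $\ell_i(G(x)-z^*)\le\lambda\|x-z^*\|$, we get
\begin{align*}
\ell_i'(v)\le-(1-\lambda)\|x-z^*\|+6\alpha .
\end{align*}
If $|v|>\xi$, then $\|x-z^*\|\ge\|v\|/2>\xi/(2\Lambda)$, and the right-hand side is negative. Hence $J_\eta(x)\cdot v<0$. $\Box$

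The next estimate compares implicit steps with iterations. It is a discrete form of the Crandall--Liggett and Kobayashi estimates \cite{CL71,Kob75}. It matters here that the sequence $(Y_s)$ only has to respect the data.

\begin{lemma}\label{lem:CL}
Let $\|g(z_0)-z_0\|\le\sigma$, and let $z_i$ be an $(h,\xi)$-step from $z_{i-1}$ for $1\le i\le m$. Suppose that
\begin{align}\label{eq:Y}
\|Y_{s+1}-g(z_i)\|\le\|Y_s-z_i\|
\end{align}
for all $s\ge0$ and $0\le i\le m$. Then, for these $s$ and $i$,
\begin{align*}
\|Y_s-z_i\|\le\|Y_0-z_0\|+\sigma\sqrt{W(i,s)}+i(h+1)\xi,
\end{align*}
where $W(i,s)=(s-ih)^2+ih(h+1)$.
\end{lemma}
\textbf{Proof of Lemma \ref{lem:CL}}: For $i=0$, use $\|Y_{s+1}-z_0\|\le\|Y_s-z_0\|+\sigma$. For $s=0$, combine (\ref{eq:step}) with $\|g(z_i)-z_0\|\le\|z_i-z_0\|+\sigma$ to get
\begin{align*}
\|z_i-z_0\|\le\|z_{i-1}-z_0\|+h\sigma+(h+1)\xi,
\end{align*}
and note that $ih\le\sqrt{W(i,0)}$. For $i,s\ge1$, (\ref{eq:step}) and (\ref{eq:Y}) give
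\begin{align*}
\|Y_s-z_i\|\le\frac{\|Y_s-z_{i-1}\|+h\|Y_{s-1}-z_i\|}{h+1}+\xi .
\end{align*}
Expanding the squares shows that
\begin{align*}
W(i-1,s)+hW(i,s-1)=(h+1)W(i,s).
\end{align*}
The claim follows by induction on $i+s$ and concavity of the square root. $\Box$

Lemma~\ref{lem:CL} is useful only if $z_0$ moves slowly. Theorem~\ref{thm:rate} says that the true state does, but an approximation of it need not. One additional, longer step restores slowness and allows the time span to double.

\begin{lemma}\label{lem:stage}
Let $q\ge P$ be an integer, let $m=1152q^2$, and let $\tau$ be a positive multiple of $m$. Put
\begin{align*}
\varepsilon=\frac Cq,\quad h=\frac\tau m,\quad H=\frac\tau q,\quad \xi=\frac1{4q\tau}.
\end{align*}
Let $z_0,\dots,z_m$ and $(Y_s)$ be as in Lemma~\ref{lem:CL} with $\sigma=12C/\tau$, and let $z'$ be an $(H,\xi)$-step from $z_m$. Then:\\
(i) $\|Y_s-z_{\lfloor s/h\rfloor}\|\le\|Y_0-z_0\|+\varepsilon$ for $0\le s\le\tau$;\\
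(ii) $\|Y_\tau-z'\|\le\|Y_0-z_0\|+7\varepsilon$;\\
(iii) $\|g(z')-z'\|\le12C/(2\tau)$.
\end{lemma}
\textbf{Proof of Lemma \ref{lem:stage}}: For $i=\lfloor s/h\rfloor$ we have $W(i,s)\le2mh^2$, so $\sigma\sqrt{W(i,s)}\le12C\sqrt{2/m}=\varepsilon/2$. Both $m(h+1)\xi$ and $(H+1)\xi$ are at most $2\tau\xi\le\varepsilon/2$. This proves (i).

Let $x=g^\tau(z_0)$. The trajectory of $g$ from $z_0$ satisfies (\ref{eq:Y}), so (i) gives $\|x-z_m\|\le\varepsilon$. Theorem~\ref{thm:rate}, applied to $g$, gives $1\le k\le P$ with $\|g^k(x)-x\|\le C/\tau$. The function
\begin{align*}
V(u)=\frac1k\sum_{j=0}^{k-1}\|u-g^j(x)\|
\end{align*}
is convex and $1$-Lipschitz. Replacing $x$ by $g^k(x)$ in the term $j=0$ shows that $V(g(u))\le V(u)+C/\tau$. Also, $V(z_m)\le\varepsilon+P\sigma\le2\varepsilon$ because $\tau\ge12Pq$. By (\ref{eq:step}),
\begin{align*}
(H+1)V(z')\le V(z_m)+H\big(V(z')+C/\tau\big)+\varepsilon/2 .
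\end{align*}
Since $HC/\tau=\varepsilon$, we get $V(z')\le7\varepsilon/2$. Therefore
\begin{align*}
\|z'-z_m\|\le V(z')+V(z_m)\le11\varepsilon/2,
\end{align*}
which gives (ii). Finally, (\ref{eq:step}) implies
\begin{align*}
H\|g(z')-z'\|\le\|z'-z_m\|+(H+1)\xi\le6\varepsilon,
\end{align*}
which is (iii). $\Box$

\subsection{Long trajectories from few calls}
Algorithm~\ref{alg:ff} simulates briefly in order to select a period, and then repeats the construction of Lemma~\ref{lem:stage}. Its output sequence is stored through the few distinct values that it takes.

\begin{algorithm}[h]
\caption{Trajectory approximation}\label{alg:ff}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\Require $x\in\Omega$, horizon $T\ge2$, accuracy $\delta\in(0,1)$
\Ensure $\hat x_0,\dots,\hat x_T$
\State Set $S=\lceil\log_2T\rceil$, $q=\lceil7CS/\delta\rceil$, $m=1152q^2$, $\tau\leftarrow m$ and $t\leftarrow\lceil\Lambda m\rceil$.
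\State Simulate $t+P$ steps from $x$, and set $\hat x_s=f^s(x)$ for $s<t$.
\State Set $z_0\leftarrow f^t(x)$. Choose $1\le p\le P$ minimizing $|f^p(z_0)-z_0|$, and put $g=f^p$.
\For{$S$ stages}
\State Compute $z_1,\dots,z_m,z'$ as in Lemma~\ref{lem:stage}, using Lemma~\ref{lem:solve} for each step.
\State Set $\hat x_{t+ps+r}=f^r(z_{\lfloor s/h\rfloor})$ for $0\le s<\tau$ and $0\le r<p$.
\State Set $t\leftarrow t+p\tau$, $\tau\leftarrow2\tau$ and $z_0\leftarrow z'$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ff}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:ff} makes at most
\begin{align}\label{eq:cost}
2^{O(N^2\log N)}\,\Lambda\,\delta^{-2}\,(\log T)^3\log(T/\delta)
\end{align}
calls. Every sequence $(y_t)$ compatible with these calls satisfies
\begin{align}\label{eq:track}
\|y_t-\hat x_t\|\le\|y_0-x\|+\delta,\qquad0\le t\le T .
\end{align}
In particular, $\|f^t(x)-\hat x_t\|\le\delta$ for all $t\le T$.
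\end{theorem}
\textbf{Proof of Theorem \ref{thm:ff}}: During the initial simulation, compatibility gives $\|y_s-f^s(x)\|\le\|y_0-x\|$. By Theorem~\ref{thm:rate}, the choice in Step~3 satisfies
\begin{align*}
\|g(z_0)-z_0\|\le|g(z_0)-z_0|\le\Lambda C/t\le12C/\tau .
\end{align*}
Lemma~\ref{lem:stage}(iii) preserves the bound $\|g(z_0)-z_0\|\le12C/\tau$ from one stage to the next.

Consider a stage that starts at time $t$. The map $g$ has been evaluated at every $z_i$, so $f^r(z_i)\in\D$ for $r<p$. Step~6 therefore needs no new calls. Moreover, with $Y_s=y_{t+ps}$,
\begin{align*}
\|y_{t+ps+r}-f^r(z_i)\|\le\|Y_s-z_i\|,\qquad0\le r\le p .
\end{align*}
The case $r=p$ is (\ref{eq:Y}). By Lemma~\ref{lem:stage}(i) and (ii), the error grows by at most $7\varepsilon$ during the stage. The $S$ stages reach beyond time $T$, and $7\varepsilon S\le\delta$. This proves (\ref{eq:track}).

The initial simulation takes $O(\Lambda m)$ calls, where $m=O(C^2S^2/\delta^2)$. There are $S(m+1)$ implicit steps. Since $\tau\le mT$ in every stage, each step takes $O(n^2N\log(C\Lambda T/\delta))$ evaluations of $g$. Each evaluation takes at most $P$ calls. These counts give (\ref{eq:cost}). $\Box$

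Lemma~\ref{lem:solve} saves calls, but not arithmetic. For the maximum norm on a box of fixed dimension, it can be replaced by a fixed point algorithm that runs in polylogarithmic time \cite{SS03,CLY26}. Algorithm~\ref{alg:ff} then also takes a number of arithmetic operations polylogarithmic in $T$.

\section{Invariant set identification}\label{sec:set}
We now apply Algorithm~\ref{alg:ff} from a net of initial states. The mesh depends only on the margin and on $\Lambda$. The horizon is increased until the data show that the system has settled.

\begin{algorithm}[h]
\caption{Set identification}\label{alg:set}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\Require $X$, margin $\rho\in(0,1)$
\Ensure $Z_{\rm in}$, $Z_{\rm out}$, $T$, and the set $\D$ of all called states
\State Set $\delta=\rho/(10\Lambda)$ and $T\leftarrow2$. Choose a $\delta$-net of $\Omega$ with at most $(3/\delta)^n$ points. Let $\Omega_c$ be the closed Voronoi cell in $\Omega$ of the net point $c$.
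\State Run Algorithm~\ref{alg:ff} with input $(c,T,\delta)$ for every $c$. Let $E_c=\{\hat x_0^c,\dots,\hat x_T^c\}$ be the set of its outputs.
\State If the endpoints $\hat x_T^c$ form a set of diameter larger than $3\rho/10$, set $T\leftarrow T^2$ and return to Step~2.
\State Let $Z_{\rm in}$ be the union of the cells with $E_c\subseteq X_{\rho/2}$, and $Z_{\rm out}$ the union of those with $E_c\subseteq X^{\rho/2}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:set}
Suppose that Assumption~\ref{ass} holds and that $T_\rho$ is finite. Without knowing $T_\rho$, Algorithm~\ref{alg:set} stops after at most
\begin{align*}
2^{O(N^2\log N)}\,(\Lambda/\rho)^{n+4}\,(\log T_\rho)^4
\end{align*}
calls. Its output has the following properties.\\
(i) The sets $Z_{\rm in}$ and $Z_{\rm out}$ satisfy
\begin{align*}
O_\infty(X_\rho)\subseteq Z_{\rm in}\subseteq O_\infty(X)\subseteq Z_{\rm out}\subseteq O_\infty(X^\rho).
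\end{align*}
(ii) If $Z_{\rm in}\neq\emptyset$, the set
\begin{align*}
Z=F_\D^T(\Omega)\cup\bigcup_{t=0}^{T-1}F_\D^t(Z_{\rm in})
\end{align*}
satisfies $f(Z)\subseteq Z$ and $O_\infty(X_\rho)\subseteq Z\subseteq O_\infty(X)$. If the norm is known, $Z$ is determined without further calls. If $\Omega$ is a polytope, $Z$ is a finite union of polytopes.
\end{theorem}
\textbf{Proof of Theorem \ref{thm:set}}: By Theorem~\ref{thm:ff}, $|\hat x_T^c-f^T(c)|\le\Lambda\delta=\rho/10$. The algorithm therefore stops once $T\ge T_\rho$, and its final horizon is at most $T_\rho^2$. Since $\log T$ doubles in each round, summing (\ref{eq:cost}) over rounds and net points gives the stated cost.

Let $(y_t)$ be compatible with $\D$, with $y_0\in\Omega_c$. By (\ref{eq:track}),
\begin{align*}
|y_t-\hat x_t^c|\le2\Lambda\delta=\rho/5,\qquad t\le T .
\end{align*}
In particular, every point of $F_\D^T(\Omega)$ is within $\rho/5$ of some endpoint. By the stopping test,
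\begin{align}\label{eq:tail}
F_\D^T(\Omega)\subseteq\hat x_T^c+(\rho/2)\mathcal B\quad\text{for every }c .
\end{align}
For $t\ge T$ we have $y_t\in F_\D^T(\Omega)$. Consequently, every point of the infinite sequence $(y_t)$ is within $\rho/2$ of a point of $E_c$, and every point of $E_c$ is within $\rho/2$ of a point of the sequence. All these points lie in $\Omega$.

(i) Apply this to the true trajectory from $x\in\Omega_c$. If it stays in $X_\rho$, then $E_c\subseteq X_{\rho/2}$. If $E_c\subseteq X_{\rho/2}$, then it stays in $X$. If it stays in $X$, then $E_c\subseteq X^{\rho/2}$. If $E_c\subseteq X^{\rho/2}$, then it stays in $X^\rho$. These are the four inclusions.

(ii) Both $F_\D^T(Z_{\rm in})$ and $F_\D^{T+1}(\Omega)$ are contained in $F_\D^T(\Omega)$. Hence $f(Z)\subseteq F_\D(Z)\subseteq Z$. Every compatible sequence that starts in $Z_{\rm in}$ stays in $X$, by the argument used in (i). Applying (\ref{eq:tail}) to a cell of $Z_{\rm in}$ gives $F_\D^T(\Omega)\subseteq X$. Thus $Z$ is an invariant subset of $X$ containing $Z_{\rm in}$.

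If $\Omega$ is a polytope, so are the cells. The graph of $F_\D$ is then a finite union of polytopes, one for each choice of forms attaining the norms $\|y-z\|$, $z\in\D$. Hence $F_\D$ maps finite unions of polytopes to finite unions of polytopes. $\Box$

The set $Z$ is specified by polylogarithmically many data points. We do not claim such a bound on its number of polytopes.

\section{Examples and lower bounds}\label{sec:ex}
Both examples use $\Omega=[-1,1]^3$ with the maximum norm. Dividing the coordinates by $2\sqrt3$ restores the normalization of Section~\ref{sec:pre}. A margin $\rho\le1/10$ then corresponds to a distance of at most $\sqrt3/5$ in the coordinates below. For $c\ge0$, let $\sat_c(a)=\max\{-c,\min\{a,c\}\}$. This function is $1$-Lipschitz in $(a,c)$ for the maximum norm.

\begin{example}\label{ex:valley}
Let $M\ge1$ be an integer and $w=1/(24M)$. For $k\in\{1,\dots,M\}$ and $b=\pm1$, put $e=x_1-x_2-6wk$ and
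\begin{align*}
f_1(x)&=\sat_{|x_3|}\big(x_1-\tfrac12\sat_{2w}(e-bw)\big),\\
f_2(x)&=\sat_{|x_3|}\big(x_2+\tfrac12\sat_{2w}(e+bw)\big),\\
f_3(x)&=x_3-\sat_{1/(40M)}(x_3).
\end{align*}
The constraint set is $X=\{x\in\Omega:x_1+x_2\le1/2\}$.
\end{example}

The arguments of the two outer saturations are piecewise linear, with gradients of $\ell_1$ norm one. Hence $f$ is nonexpansive. Moreover $f(0)=0$ and $f^{40M+1}\equiv0$. The state approaches a hidden plane $e=0$, and then drifts along it in the direction given by $b$.

We show that $b$ decides the safety of $x^\circ=(0,0,1)$. If $b=-1$, the inner update does not increase $x_1+x_2$. The outer saturation is odd and monotone, so it preserves the inequality $x_1+x_2\le0$. Since $\sqrt2\cdot\sqrt3/5<1/2$, we get $x^\circ\in O_\infty(X_\rho)$.

Now let $b=1$. The inner update reduces $|e|$ by at least $\min\{w,|e|\}$ without reversing its sign. It raises $x_1+x_2$ by an amount in $[0,w]$, and by exactly $w$ when $e=0$. During the first $20M$ steps we have $x_3\ge1/2$. As long as the state is in $X$, we also have $0\le x_1-x_2\le1/4$ and $0\le x_1+x_2\le1/2$, so the outer saturations are inactive. Reaching $e=0$ takes at most $6M$ steps, and leaving $X$ takes at most $12M+1$ more. Thus $x^\circ\notin O_\infty(X)$.

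\begin{example}\label{ex:expand}
Let $L>1$, $\alpha=(L-1)/2$, $j=\lfloor(T-1)/2\rfloor$ and $r=(1+\alpha)^{-j}/(2\alpha)$. Put
\begin{align*}
f_1(x)&=\sat_{|x_3|}\big((1+\alpha)x_1+\alpha\beta(x_2)\big),\\
f_2(x)&=0,\qquad f_3(x)=x_3-\sat_{1/(T-1)}(x_3),
\end{align*}
and $X=\{x\in\Omega:x_1\le2/5\}$. Here either $\beta\equiv0$, or $\beta(s)=(r-|s-v|)^+$ with $v=(2i-1)r$ and $1\le i\le\lfloor1/(2r)\rfloor$.
\end{example}

These maps are $L$-Lipschitz, with $f(0)=0$ and $f^T\equiv0$. If $\beta\equiv0$, every point $(0,v,1)$ keeps $x_1=0$ and lies in $O_\infty(X_\rho)$. With the bump at $v$, the same point reaches $x_1\ge1/2$ after $j+1$ steps. Exponential amplification also underlies the reachability bounds of \cite{LTSM26}.

Call a method \emph{passive} if it draws a list of initial states before making any observation, takes them up in order, and calls $f$ only at these states or at earlier answers. It may decide adaptively which trajectories to continue. Grid sampling, independent sampling and both phases of \cite{WJ19} are passive.

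\begin{theorem}\label{thm:lower}
Let $n=3$, let $\Omega$ be a centered cube of diameter one, and let $\rho\le1/10$. Consider a randomized method that is told that $f(0)=0$ and $f^T\equiv0$, and that makes at most $Q$ calls. Suppose that, for every $X$ and every $f$ in the class below, it returns with probability at least $2/3$ a set $Z$ with $O_\infty(X_\rho)\subseteq Z\subseteq O_\infty(X)$. Then, as $T\to\infty$:\\
(i) for maps nonexpansive in the maximum norm, $Q\ge\log_2T-O(1)$;\\
(ii) for the same maps and a passive method, $Q=\Omega(\sqrt T)$;\\
(iii) for maps that are $L$-Lipschitz in the maximum norm, with $L>1$ fixed, $Q\ge e^{\Omega(T)}$.
\end{theorem}
\textbf{Proof of Theorem \ref{thm:lower}}: For (i) and (ii), use Example~\ref{ex:valley} with $M=\lfloor(T-1)/40\rfloor$ and with $(k,b)$ uniformly distributed. By averaging, we may fix the random choices of the method. The $M$ slabs $|x_1-x_2-6wk|<3w$ are disjoint. Say that a call \emph{hits} if it lies in the slab of the true $k$. The answer to any other call depends on $(k,b)$ only through the side of the slab on which the call lies. A run with no hit is identical for $b=1$ and $b=-1$, so it misclassifies $x^\circ$ in one of the two cases. A hit must therefore occur for at least $M/3$ values of $k$.

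(i) The calls up to and including the first hit are nodes of a binary tree that does not depend on $(k,b)$. This tree has fewer than $2^Q$ nodes, and each node lies in at most one slab. Hence $2^Q\ge M/3$.

(ii) At most $Q$ listed states are used. Before a hit, each has two possible successors, which do not depend on $(k,b)$. These states and their successors give at most $3Q$ values of $x_1-x_2$. Every answer satisfies $|x_1|,|x_2|\le|x_3|+w$, so each further step changes $x_1-x_2$ by at most $2w$. Up to and including the first hit, all calls therefore have $x_1-x_2$ in a fixed union of $3Q$ intervals of length $4wQ$. These intervals meet at most $3Q(2Q/3+2)\le8Q^2$ slabs. Hence $8Q^2\ge M/3$.

(iii) Use Example~\ref{ex:expand}. The output must contain $(0,v,1)$ when $\beta\equiv0$, and must omit it when the bump is at $v$. The two runs agree until a call has $|x_2-v|<r$. For each $v$, such a call must therefore occur with probability at least $1/3$ when $\beta\equiv0$. These slabs are disjoint, so $Q\ge\lfloor1/(2r)\rfloor/3=e^{\Omega(T)}$. $\Box$

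\section{Conclusions}
For a black-box system that is nonexpansive in a polytopic norm and settles in time $T$, the maximal invariant set can be bracketed up to a fixed margin with $O(\log^4T)$ calls. When the norm is known, the same calls determine an exactly invariant set. Passive simulation needs a power of $T$ for this task. The reason for the saving is that, modulo a bounded period, all trajectories slow down at the uniform rate $1/t$. This rate fails for Euclidean rotations, so the argument relies on the finite number of facets. We have not closed the gap between $\log T$ and $\log^4T$, and we have not optimized the dependence on the number of facets.

\end{document}
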